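# The Cost of Reliable Storage Regeneration with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A repair code can regenerate lost servers only while $d$ helpers are alive. De Pellegrini, El Azouzi, Silva and Hassani minimized the cost of regeneration when this requirement and a deadline are imposed on the mean trajectory. We ask what it costs to meet them with high probability. We use their Markov model, with a fixed code, independent exponential transfers and no contention for bandwidth.

Suppose that $h$ further failures would stop regeneration, and that $b$ servers may be activated on average. If the maximum activation rate $\zeta$ is at least $b^{(1+1/d)^h}$, the best open-loop policy fails with probability of order $b^{-h/d}$, and the best feedback policy with probability of order $b^{-((1+1/d)^h-1)}$. We also find the order for all $b,\zeta\ge1$, and the exact leading constant when $\zeta\gg b^{(1+1/d)^h}$.

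For repeated failures, we find the least average activation rate that keeps $d$ helpers alive for a mean time $M$, to first order as $M\to\infty$ and $\zeta/\log M\to\infty$. When $\zeta$ is at least a fixed power of $M$, this rate is proportional to $\log\log M$.

## I. Introduction

Availability targets for cloud storage are stated as very small probabilities of failure. Repair codes help to meet them cheaply, since a replacement server rebuilds its content by fetching one small chunk from each of $d$ helpers [2]. However, servers keep failing during a repair. Once fewer than $d$ are operational, regeneration stops. We call this event *loss of the quorum*.

In [1], regeneration after a correlated fault is described by a Markov decision process, whose control is the activation rate of new servers. That work optimizes the fluid approximation and obtains open-loop threshold policies. It notes that individual sample paths may violate the constraints, and suggests adding margins. The cost of making violations rare is not quantified.

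In this work we determine that cost for the Markov process itself. The mechanism is simple. If $K$ replacement servers start together, the first finishes after a time of order $K^{-1/d}$. This is also the order of the probability that another helper fails first. On that rare event, the controller can start $K^{1+1/d}$ servers at the same expected cost, and the step can be repeated. Each spare helper therefore earns simple interest, at rate $1/d$, on the reliability exponent of an open-loop policy. Under feedback it earns compound interest.

Most of the work lies in showing that no policy does better, even one that observes every chunk transfer. We prove four results.

1. We find the least failure probability, up to constant factors, for all budgets and maximum rates $b,\zeta\ge1$ (Theorem 1).
2. For large $\zeta$, allowing $m$ activation windows compounds the exponent exactly $m$ times (Theorem 2).
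3. For large $\zeta$, opening one window at the start and one at each new minimum of the number of helpers is asymptotically optimal, including the constant (Theorem 3).
4. Under repeated failures, we find the first-order tradeoff between average rate, maximum rate and mean time $M$ to loss, provided $\zeta\gg\log M$ (Theorem 4).

Sec. II discusses earlier work. Secs. III and IV give the model and the problems, and Sec. V solves them. Sec. VI evaluates the exponents and Sec. VII concludes. The proofs are in the Appendix.

| Symbol | Meaning |
|---|---|
| $x=n-r$ | operational servers after the initial fault |
| $h=x-d+1$ | further failures that would lose the quorum |
| $\lambda,\ \mu$ | chunk transfer rate, server failure rate |
| $\zeta$ | maximum activation rate |
| $A(t)$ | number of activations in $[0,t]$ |
| $\tau$ | time at which the quorum is lost |
| $a$ | $1+1/d$ |

## II. Related Works

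The closest work is [1], whose model we adopt. Repair that reacts to the number of missing fragments is well established. Examples are lazy recovery [3], optimized repair thresholds [4], and the regulated repair of liquid systems [5]. These works analyze particular families of policies. Luby [6] gives lower bounds for all repairers, but they concern the amount of data read rather than the race between downloads and failures.

Launching redundant copies to shorten a random delay is studied in [7], [8] as a tradeoff between latency and cost. Stolyar and Wang [9] show that feedback can exploit random lead times in inventory systems. They consider typical fluctuations at large demand, whereas we consider rare losses.

Our policies spend an amount inversely proportional to the probability of the event that calls for it. This idea comes from communication with feedback, where it appears in power-controlled ARQ [10] and in refinements of the Schalkwijk–Kailath scheme [11]. Our lower bounds accelerate failures by a change of measure, as in failure biasing for rare-event simulation [12]. The additional difficulty here is that servers may be started at any time and their partial progress is visible. Lemma 2 deals with both. To our knowledge, the tradeoffs below are new.

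## III. System Model

Fix a repair code $(n,k,d)$ with $d\ge2$, and rates $\lambda,\mu>0$. At time $0$, a fault removes $r$ servers, where $1\le r\le n-d$. Let $X_d(t)$ be the number of operational servers. For $j<d$, let $X_j(t)$ be the number of replacement servers holding $j$ chunks. Initially $X_d=x$ and the other coordinates vanish. As in [1]:

- servers are activated with intensity $\zeta u(t)$, where $0\le u(t)\le1$;
- a server holding $j<d$ chunks receives another at rate $\lambda(d-j)$;
- every server fails at rate $\mu$.

A *completion* is the arrival of a server's last chunk. In these dynamics, transfers do not slow each other down and every completed server counts as a helper, so $X_d$ may exceed $n$.

The quorum is lost at $\tau=\inf\{t:X_d(t)<d\}$. For bookkeeping we let the dynamics continue after $\tau$. An activated server is operational at age $t$ with probability
$$\varphi(t)=e^{-\mu t}(1-e^{-\lambda t})^d .$$
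It completes before it fails with probability
$$p=\mu\int_0^\infty\varphi(t)\,dt=\prod_{j=1}^d\frac{j\lambda}{j\lambda+\mu}.$$

A *policy* is any control $u$ that is predictable with respect to the full history $(\mathcal F_t)$, which may include a random seed. Equivalently, candidates arrive as a Poisson process of rate $\zeta$, and each is accepted if its independent uniform mark is at most $u(t)$. A policy is *open-loop* if $u$ is deterministic.

A *window of size $K$*, opened at a stopping time $\sigma$, sets $u=1$ on $(\sigma,\sigma+K/\zeta]$. Its size is fixed at time $\sigma$, and windows may overlap. An *$m$-window policy* opens at most $m$ windows and has $u=0$ outside them. The threshold policies of [1] have one window.

## IV. Optimal Control Problem

**Problem 1 (Regeneration by a deadline).** Given $T>0$ and a budget $b$, find
$$\delta(b,\zeta)=\inf\big\{\mathbb P(\tau\le T\text{ or }X_d(T)<n):\ \mathbb E A(T)\le b\big\}.$$
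We write $\delta_{\rm ol}$ and $\delta_m$ for the same infimum over open-loop and $m$-window policies.

**Problem 2 (Repeated failures).** Given $M$, find
$$\rho(M,\zeta)=\inf\Big\{\frac{\mathbb E A(\tau)}{\mathbb E\tau}:\ M\le\mathbb E\tau<\infty\Big\}.$$
This ratio is the long-run activation rate of a system that is reset after each loss.

The objective of [1] charges $c_1>0$ per activation and $c_2\beta$ per chunk. Its expectation is $J=\mathbb E\int_0^T\kappa(t)\,dA(t)$, where
$$\kappa(t)=c_1+\frac{c_2\beta d\lambda}{\lambda+\mu}\big(1-e^{-(\lambda+\mu)(T-t)}\big).$$
Budgets on $J$ and on $\mathbb EA(T)$ are therefore equivalent up to a constant factor.

Unless stated otherwise, positive constants $c,C$, and those implied by $\asymp$, depend only on $n,r,d,\lambda,\mu,T$.

## V. Solution

The time that a window of size $K$ needs to produce a helper has order
$$s(K)=\max\{K^{-1/d},\ \zeta^{-1/(d+1)}\}.$$
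Let $\sigma_i$ be the first time at which $X_d=x-i$, so that $\sigma_0=0$ and $\sigma_h=\tau$. Put
$$\theta_i=\frac{\mu(x-i)}{\lambda}\,\Gamma(1+1/d).$$

**Lemma 1.** *Let a window of size $K$ be opened at $\sigma$. Let $Z(t)$ count the servers activated in it that are operational at $\sigma+t$.*

*(i) Given $\mathcal F_\sigma$, $Z(t)$ is Poisson, with mean $\Phi(t)\ge c\min\{K,\zeta t\}\,t^d$ for $t\le T$. In particular, $\Phi(t)\ge ct/s(K)$ for $s(K)\le t\le T$.*

*(ii) If $\sigma=\sigma_i$ and $1\le l\le h-i$, then $\mathbb P(\sigma_{i+l}\le T\mid\mathcal F_\sigma)\le C_1s(K)^l$ for a constant $C_1$.*

*(iii) If moreover $l=1$, $K\to\infty$ and $\zeta/K^a\to\infty$, this probability is at most $(1+o(1))\theta_iK^{-1/d}$.*

For the converse, we measure time by a clock that speeds up as servers are activated. Start from any state, with $y$ servers downloading. Sum over these servers and all those activated later to define
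$$S_j(t)=\sum\binom{\text{number of chunks received by time }t}{j},\qquad 0\le j\le d.$$
Failed servers keep their counts. Thus $S_0=y+A$, and $S_d$ counts completions.

For a constant $y'>0$ with $y'\ge y$, set
$$v(t)=(A(t)+y')^{1/d},\qquad w(t)=\lambda\int_0^tv(z)\,dz ,$$
and let $t_w$ be the inverse of $w(\cdot)$. Define $U_0=1$ and, for $j\ge1$,
$$U_j(t)=\frac{S_j(0)}{v(0)^{d-j}}+\int_{(0,t]}\frac{dS_j(z)}{v(z-)^{d-j}} .$$
Since $v$ is nondecreasing, $S_j\le U_jv^{d-j}$ for all $j$.

**Lemma 2.** *The following hold under every policy. They remain true if failure intensities are changed or completions are suppressed.*

*(i) $\mathbb E S_d(t_w)\le\sum_{j<d}U_j(0)\,w^{d-j}$.*

*(ii) Consider any sequence of systems with $v(0)\to\infty$ and $U_j(0)\to0$ for $1\le j<d$. For fixed $W$ and $j<d$,*
$$\sup_{w\le W}\Big(U_j(t_w)-\binom djw^j\Big)^+\to0\quad\text{in probability.}$$

An adversary who causes failures at a constant rate on this clock gives the following bound.

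**Lemma 3.** *Start with $d+h-1$ operational servers and $y$ downloading servers, for any $h\ge1$ and $y\ge0$. Let $b,\zeta\ge1$ and $\mathbb EA(\tau\wedge T)\le b$. Then $\mathbb P(\tau\le T)\ge\ell_h/2$, where*
$$\ell_0=1,\qquad \ell_{i+1}=\frac{\ell_i\,s(b/\ell_i)}{C_2h^2(y+1)},$$
*and $C_2$ depends only on $d,\lambda,\mu,T$.*

### A. The value of feedback

**Theorem 1.** *Let $q_0=1$ and $q_{i+1}=q_i\,s(b/q_i)$. Uniformly over $b,\zeta\ge1$,*
$$\delta(b,\zeta)\asymp q_h,\qquad \delta_{\rm ol}(b,\zeta)\asymp s(b)^h .$$
*In particular, if $\zeta\ge b^{a^h}$, then $\delta\asymp b^{-(a^h-1)}$ and $\delta_{\rm ol}\asymp b^{-h/d}$.*

Hence, for $h\ge2$ and $b\to\infty$, the gain $\delta_{\rm ol}/\delta$ tends to infinity exactly when $\zeta/b^{a}\to\infty$.

### B. A limited number of windows

**Theorem 2.** *Let $1\le m\le h$, and split $h=h_1+\dots+h_m$ into integers that differ by at most one. Uniformly over $b\ge1$ and $\zeta\ge b^{a^h}$,*
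$$\delta_m(b,\zeta)\asymp b^{-E_m},\qquad E_m=\prod_{j=1}^m\Big(1+\frac{h_j}{d}\Big)-1 .$$

The exponent $E_m$ increases strictly with $m$. So $h$ windows are necessary and sufficient for the optimal exponent.

### C. The exact constant

**Theorem 3.** *If $b\to\infty$ and $\zeta/b^{a^h}\to\infty$, then $\delta(b,\zeta)\sim C_*b^{-(a^h-1)}$, where*
$$C_*=\prod_{i=0}^{h-1}\big(\theta_i\,\omega_i^{-1/d}\big)^{a^{h-1-i}},\qquad \omega_i=\frac{a^{h-1-i}}{d\,(a^h-1)} .$$
*This is attained asymptotically by opening one window at each $\sigma_i$, $0\le i<h$, and spending a share $\omega_i+o(1)$ of the expected budget on it.*

This policy observes only $X_d$. Staggering the activations or monitoring the downloads brings no first-order gain.

The proof bounds $\mathbb P(\tau\le T)$ from below with the same constant for every $T>0$. Applying this bound to arbitrarily short horizons shows that the theorem also holds for a budget on $J$, with $b=J/\kappa(0)$.

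### D. Repeated failures

**Theorem 4.** *Let $L=\log M$. If $L\to\infty$ and $\zeta/L\to\infty$, then*
$$\rho(M,\zeta)\sim\frac{\mu}{p}\left[\frac{\log L}{\log(1+1/d)}+\frac{(d+1)L}{\log(\zeta/L)}\right].$$
*In particular, if $\zeta\ge M^\eta$ for a fixed $\eta>0$, then*
$$\rho(M,\zeta)\sim\frac{\mu}{p}\cdot\frac{\log\log M}{\log(1+1/d)} .$$

For comparison, consider activation at a constant rate $\rho$. Then $X_d$ is dominated by an $M/M/\infty$ queue with arrival rate $p\rho$. Its busy-period formula gives $\mathbb E\tau\le x(e^{p\rho/\mu}-1)/(p\rho)$. Durability is thus at most exponential in a constant rate. With feedback and enough peak capacity, it is doubly exponential in the average rate.

## VI. Numerical Results

The table evaluates the exponents of Theorem 2. Its first row has the code and the fault size used in [1].

| $n$ | $d$ | $r$ | $h$ | open loop | 2 windows | 3 windows | full feedback |
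|---|---|---|---|---|---|---|---|
| 50 | 20 | 11 | 20 | 1.00 | 1.25 | 1.37 | 1.65 |
| 50 | 20 | 1 | 30 | 1.50 | 2.06 | 2.38 | 3.32 |
| 12 | 3 | 1 | 9 | 3.00 | 5.22 | 7.00 | 12.32 |

These are asymptotic slopes. They rest on the approximation $\varphi(t)\approx(\lambda t)^d$, which requires $b^{-1/d}$ to be small. For $d=20$ this means very large budgets, so the first two rows describe limits of the model rather than operating points.

## VII. Conclusions

We have determined the cost of high reliability in the Markov model of [1]. With enough peak capacity, feedback raises the exponent from $h/d$ to $(1+1/d)^h-1$, and it makes the mean time to quorum loss doubly exponential in the average cost. Theorems 1 and 4 show how much of this gain remains at a smaller peak rate.

The gains come from rare, large bursts of concurrent downloads. A natural next question is how the tradeoff changes when those downloads share a limited helper bandwidth. Another is the regime in which $d$ grows with the budget.

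## Appendix

We repeatedly use the following bound for a Poisson variable $Z$ with mean $\Phi$:
$$\mathbb P(Z\le z)\le2^z\,\mathbb E2^{-Z}=2^ze^{-\Phi/2}.\tag{1}$$
The expected number of activations in a collection of windows is at most the expected sum of their sizes.

### Proof of Lemma 1

(i) Activations in the window form a Poisson process, and the servers evolve independently. So $Z(t)$ is Poisson with mean
$$\Phi(t)=\zeta\int_0^{\min\{t,K/\zeta\}}\varphi(t-z)\,dz .$$
Restrict the integral to $z\le t/2$ and use $\varphi(t)\ge ct^d$ on $[0,T]$. This gives the first bound. The second follows from $\min\{Ks(K)^d,\zeta s(K)^{d+1}\}=1$.

(ii) The time $\sigma_{i+l}$ is a downward jump from level $x-i-l+1$. Such jumps have intensity at most $\mu(x-i)$. Conditionally on $\mathcal F_\sigma$, therefore,
$$\mathbb P(\sigma_{i+l}\le T)\le\mu(x-i)\int_0^T\mathbb P\big(X_d(\sigma+t)\le x-i-l+1\big)\,dt .\tag{2}$$
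The event in the integral requires $Z(t)\le x$. It also requires that at least $l-1$ of the servers operational at $\sigma$ have failed. These two requirements are independent, so the integrand is at most $Ct^{l-1}e^{-\Phi(t)/2}$. By (i), the integral is at most $Cs(K)^l$.

(iii) Let $l=1$. If none of those servers has failed, the event requires $Z(t)=0$. Hence the integrand in (2) is at most $e^{-\Phi(t)}+Cte^{-\Phi(t)/2}$. The second term contributes $O(K^{-2/d})$.

Since $K/\zeta=o(K^{-1/d})$, we have $\Phi(zK^{-1/d})\to(\lambda z)^d$ for every $z>0$. Dominated convergence, justified by (i), gives
$$\int_0^Te^{-\Phi(t)}dt\sim K^{-1/d}\,\Gamma(1+1/d)/\lambda .\qquad\blacksquare$$

### Proof of Lemma 2

When a server with $l$ chunks receives another, $S_j$ increases by $\binom l{j-1}$. This is zero unless $l\ge j-1$, in which case the transition has rate at most $\lambda(d-j+1)$. So $S_j$ has drift at most $\lambda(d-j+1)S_{j-1}$. Since $S_{j-1}\le U_{j-1}v^{d-j+1}$, we obtain
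$$U_j(t_w)\le U_j(0)+(d-j+1)\int_0^wU_{j-1}(t_z)\,dz+\mathcal M_j(t_w).\tag{3}$$
Here $\mathcal M_j$ is the compensated jump martingale of $U_j$, and each $t_w$ is a bounded stopping time. Taking expectations and using induction on $j$ gives
$$\mathbb EU_j(t_w)\le\sum_{l\le j}U_l(0)\binom{d-l}{j-l}w^{j-l}.$$
Since $U_d=S_d$ and $U_d(0)=0$, part (i) follows.

For $1\le j<d$, the jumps of $U_j$ are at most $2^d/v(0)$. Hence
$$\mathbb E\mathcal M_j(t_W)^2\le 2^d\,\mathbb EU_j(t_W)/v(0)\to0 .$$
Doob's inequality and induction on $j$ in (3) prove (ii). $\blacksquare$

### Proof of Lemma 3

*Change of measure.* Use the clock with $y'=y^d+1$. Then $v\ge\max\{y,1\}$ and $U_j(0)\le\binom dj$. Let $f_1<\dots<f_h$ be the first $h$ failure times among the initially operational servers, and put $f_0=0$. Note that $\tau\ge f_h$.

Choose $R=Ch$, with $C$ depending only on $d,\lambda,\mu,T$, so that
$$R\ge\max\{\mu(d+h-1),\ h,\ 10h/T,\ 100\cdot2^d\lambda h\}.$$
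Define a law $\mathbb Q$ by giving these $h$ failures the total intensity $Rv(t-)$. The policy and all other intensities are unchanged.

Let $\gamma(t)\in[\mu,R]$ be the original intensity of these failures. The change-of-intensity formula [13] states that, at a stopping time $\sigma\le f_h$,
$$\frac{d\mathbb P}{d\mathbb Q}\Big|_{\mathcal F_\sigma}=\exp\Big(\int_0^\sigma(Rv-\gamma)\,dt\Big)\prod_{j\ge1:\,f_j\le\sigma}\frac{\gamma(f_j)}{Rv(f_j)} .$$
If exactly $i$ of the failures have occurred by $\sigma$, this is at least
$$\mathcal L_i=\prod_{j=1}^i\frac{\mu}{Rv(f_j)} .$$
Note that $\mathcal L_i\le1$.

*Transfer of the budget.* Let $B\ge0$ be any adapted, nondecreasing, right-continuous process with $\mathbb EB(\tau\wedge T)\le b$. We claim that, for $i<h$,
$$\mathbb E_{\mathbb Q}\big[\mathcal L_iB(f_{i+1}-);\ f_{i+1}\le T\big]\le b.\tag{4}$$
For $z>0$, let $\sigma=f_h\wedge\inf\{t\ge f_i:B(t)>z\}$. Then
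$$\begin{aligned}\mathbb E_{\mathbb Q}[\mathcal L_i;\ B(f_{i+1}-)>z,\ f_{i+1}\le T]&\le\mathbb E_{\mathbb Q}[\mathcal L_i;\ \sigma<f_{i+1}\wedge T]\\&\le\mathbb P(\sigma<f_{i+1}\wedge T)\\&\le\mathbb P(B(\tau\wedge T)\ge z).\end{aligned}$$
Integration over $z$ proves (4).

*A likely event under $\mathbb Q$.* We have $\mathbb E_{\mathbb Q}\int_0^{f_h}v\,dt=h/R$. Outside an event of probability $1/10$, this integral is at most $10h/R$. In that case $f_h\le T$ and $w(f_h)\le2^{-d}/10$. By Lemma 2(i), a completion occurs by clock time $2^{-d}/10$ with probability at most $1/10$.

Once $A$ reaches $\lceil\zeta^{1/a}\rceil$, we have $v\ge\zeta^{1/(d+1)}$. The expected time spent in this situation before $f_h$ is at most $(h/R)\zeta^{-1/(d+1)}$. Activations have intensity at most $\zeta$, so $\mathbb E_{\mathbb Q}A(f_h)\le3\zeta^{1/a}$.

Let $G\in\mathcal F_{f_h}$ be the event on which all of the following hold:

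- $f_h\le T$, and no completion occurs by $f_h$;
- $A(f_h)\le30\zeta^{1/a}$;
- $\mathcal L_iB(f_{i+1}-)\le10hb$ for all $i<h$.

The estimates above, together with (4) and Markov's inequality, give $\mathbb Q(G)\ge6/10$. On $G$ we have $\tau=f_h$, so
$$\mathbb P(\tau\le T)\ge\mathbb E_{\mathbb Q}[\mathcal L_h;\,G].\tag{5}$$

Now take $B=A$, which almost surely does not jump at any $f_j$. On $G$,
$$v(f_{i+1})\le A(f_{i+1})^{1/d}+y+1\le\frac{31h(y+1)}{s(b/\mathcal L_i)} .$$
The map $\ell\mapsto\ell\,s(b/\ell)$ is increasing. With $C_2=31C/\mu$, induction gives $\mathcal L_i\ge\ell_i$ on $G$. The lemma follows from (5). $\blacksquare$

### Proof of Theorem 1

Multiplying $K$ by a constant changes $s(K)$ by a bounded factor. So Lemma 3 with $y=0$ gives $\delta\ge cq_h$.

For the upper bound, define
$$p_0=1,\qquad K_i=\frac b{hp_i},\qquad p_{i+1}=C_1p_is(K_i),$$
and open a window of size $K_i$ at $\sigma_i$ for each $i<h$. By Lemma 1(ii), $\mathbb P(\sigma_i\le T)\le p_i$. The budget is therefore respected, and $\mathbb P(\tau\le T)\le p_h\asymp q_h$.

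By (1) and Lemma 1(i), the first window alone ensures
$$\mathbb P(X_d(T)<n)\le2^ne^{-c\min\{b,\zeta\}}.\tag{6}$$
This is $O(q_h)$, because $q_h\ge\max\{b^{1-a^h},\zeta^{-h/(d+1)}\}$.

For open-loop policies, a single window of size $b$ at time $0$ gives $\delta_{\rm ol}\le Cs(b)^h$, by Lemma 1(ii) and (6).

Conversely, let $t=s(b)\min\{1,T,1/(2\lambda)\}$. Under an open-loop policy, the expected number of completions by time $t$ is at most $\min\{b,\zeta t\}(\lambda t)^d\le1/2$. Independently, $h$ specified initial servers all fail by time $t$ with probability at least $ct^h$. Hence $\delta_{\rm ol}\ge cs(b)^h$.

Finally, if $\zeta\ge b^{a^h}$, induction gives $q_i=b^{1-a^i}$ for $i\le h$. $\blacksquare$

### Proof of Theorem 2

*Upper bound.* For $0\le j<m$, open a window of size $K_j=b/(mp_j)$ at $\sigma_{h_1+\dots+h_j}$, where $p_0=1$ and $p_{j+1}=C_1p_js(K_j)^{h_{j+1}}$. By Lemma 1(ii), the budget is respected and $\mathbb P(\tau\le T)\le p_m$.

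Inductively, $b/p_j\asymp b^{\prod_{l\le j}(1+h_l/d)}$. Indeed, for $j<m$ this exponent is at most $a^{h-1}$, so that $s(K_j)\asymp K_j^{-1/d}$. Thus $p_m\asymp b^{-E_m}$, and (6) handles the deadline.

*Lower bound.* In the proof of Lemma 3, take $y=0$. Let $B(t)$ be $\zeta$ times the length of the part of $[0,T]$ covered by the windows opened by time $t$. Then $\mathbb EB(T)=\mathbb EA(T)\le b$, and each path of $B$ has at most $m$ nonzero values.

The process $\exp\big(A(t)-(e-1)\zeta\int_0^tu\big)$ is a positive $\mathbb Q$-supermartingale, and $\zeta\int_0^tu\le B(t-)$. So with $\mathbb Q$-probability at least $1-e^{-3}$, we have $A(t)\le2B(t-)+3$ for all $t\le f_h\wedge T$. The intersection of this event with $G$ has probability at least $1/2$.

On this intersection, put $\beta_i=1+B(f_{i+1}-)$ and $Y_i=b/\mathcal L_i$. Then
$$Y_0=b,\qquad\beta_i\le CY_i,\qquad Y_{i+1}\le CY_i\beta_i^{1/d}.$$
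A run of $l$ equal values of $\beta$, starting at index $i$, therefore gives $Y_{i+l}\le CY_i^{1+l/d}$. An initial run with $\beta=1$ only multiplies $Y$ by a bounded factor.

There are at most $m$ other runs, and their total length is at most $h$. Since $\log(1+l/d)$ is increasing and concave in $l$, we get $Y_h\le Cb^{E_m+1}$. Now (5) gives $\delta_m\ge cb^{-E_m}$. $\blacksquare$

### Proof of Theorem 3

*A finite-dimensional problem.* For positive $K_0,\dots,K_{h-1}$, let
$$p_0=1,\qquad p_{i+1}=\theta_ip_iK_i^{-1/d},\qquad b_i=p_iK_i .$$
The $b_i$ range over all positive vectors. From $p_{i+1}=\theta_ip_i^ab_i^{-1/d}$ we obtain
$$p_h=\prod_{i<h}\big(\theta_ib_i^{-1/d}\big)^{a^{h-1-i}}.$$
Subject to $\sum b_i=b$, the weighted AM–GM inequality shows that the minimum is $C_*b^{1-a^h}$, attained at $b_i=\omega_ib$.

*Upper bound.* Take $b_i=(1-\varepsilon)\omega_ib$, and open a window of the corresponding size $K_i\asymp b^{a^i}$ at $\sigma_i$. Lemma 1(iii) gives $\mathbb P(\sigma_i\le T)\le(1+o(1))p_i$. So the budget is respected for large $b$. Apply (6) and let $\varepsilon\to0$.

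*Lower bound.* Introduce a multiplier $\Lambda\to\infty$, and set
$$\Lambda_i=\Lambda^{a^{i-h}},\qquad g_h=1,\qquad g_i=\min_{\xi>0}\big(\xi+\theta_ig_{i+1}\xi^{-1/d}\big).$$

**Claim.** Fix $0\le i\le h$ and $T>0$. Consider any sequence of policies, maximum rates and initial states with $X_d(0)=x-i$ and $S_j(0)=o(\Lambda_i^{1-j/d})$ for $0\le j<d$. Then
$$V:=\mathbb EA(T)+\Lambda\,\mathbb P(\tau\le T)\ge(g_i-o(1))\Lambda_i .$$

We use backward induction on $i$. For $i=h$ we have $\tau=0$, and the claim is immediate.

Let $i<h$, and write $K=\Lambda_i$ and $\gamma=\mu(x-i)$. Then $\Lambda_{i+1}=K^a$. Fix $\varepsilon\in(0,1)$ and $W>0$, and use the clock with $y'=\varepsilon K$. We have $t_W\le W/(\lambda(\varepsilon K)^{1/d})\to0$.

Let $\mathbb P^0$ be the law of the process with completions and failures of operational servers suppressed. Up to the first such event, the true process is this one killed at rate $\gamma+\lambda X_{d-1}$. With $\mathcal H(t)=\lambda\int_0^tX_{d-1}$, it follows that
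$$V\ge\mathbb E^0\int_0^{t_W}e^{-\gamma t-\mathcal H(t)}\big(dA(t)+\gamma V^+(t)\,dt\big).\tag{7}$$
Here $V^+(t)$ is the optimal value, with horizon $T/2$, from the state at time $t$ with one operational server removed.

We have $d\mathcal H\le U_{d-1}\,dw$. By Lemma 2(ii), the following hold with $\mathbb P^0$-probability tending to one:

- $\gamma t_w+\mathcal H(t_w)\le w^d+\varepsilon$ for all $w\le W$;
- $U_j(t_W)\le C_W$ for all $j<d$, where $C_W$ is a constant.

Work on this event. Put $\xi(w)=\varepsilon+A(t_w)/K$, so that $dt=dw/(\lambda(K\xi)^{1/d})$.

Whenever $\xi\le K^{1/(2d)}$, we have
$$S_j\le C_W\big(K^{1+1/(2d)}\big)^{1-j/d}=o(\Lambda_{i+1}^{1-j/d})\qquad(j<d).$$
The induction hypothesis holds for all sequences, so it holds uniformly over these states. It gives $V^+\ge(1-\varepsilon)g_{i+1}K^a$ for large $K$. At the remaining times, $\xi^{-1/d}=o(1)$. Hence the integral in (7), divided by $K$, is at least
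$$(1-\varepsilon)e^{-\varepsilon}\Big[\int_0^We^{-w^d}d\xi(w)+\frac{\gamma g_{i+1}}\lambda\int_0^We^{-w^d}\xi(w)^{-1/d}dw\Big]-o(1).\tag{8}$$

Define
$$I_W=\int_0^We^{-w^d}dw,\qquad \bar\xi=\frac1{I_W}\int_0^We^{-w^d}\xi(w)\,dw .$$
By Jensen's inequality, the second integral in (8) is at least $I_W\bar\xi^{-1/d}$. For the first integral, note that $w^d\ge z^d+(w-z)^d$ for $w\ge z\ge 0$. Since $\xi$ is nondecreasing, this gives
$$\bar\xi-\varepsilon=\int_0^W\Big(\frac1{I_W}\int_z^We^{-w^d}dw\Big)d\xi(z)\le\int_0^We^{-z^d}d\xi(z).$$
The bracket in (8) is therefore at least
$$\min_{\xi>0}\Big(\xi+\frac{\gamma I_W}{\lambda}g_{i+1}\xi^{-1/d}\Big)-\varepsilon .$$
As $W\to\infty$, we have $\gamma I_W/\lambda\to\theta_i$. Letting also $\varepsilon\to0$ proves the claim.

By backward minimization over $K_{h-1},\dots,K_0$ in the finite-dimensional problem,
$$g_0\Lambda_0=\min_{K_0,\dots,K_{h-1}}\Big(\sum_{i<h}p_iK_i+\Lambda p_h\Big)=\min_{z>0}\big(z+\Lambda C_*z^{1-a^h}\big).$$
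Choose $\Lambda=b^{a^h}/((a^h-1)C_*)$, so that the last minimum is attained at $z=b$. For any policy with budget $b$, the claim with $i=0$ gives
$$b+\Lambda\,\mathbb P(\tau\le T)\ge b+\Lambda C_*b^{1-a^h}-o(b).$$
Since $b/\Lambda\asymp b^{1-a^h}$, the theorem follows. $\blacksquare$

### Proof of Theorem 4

Put
$$N_1=\frac{\log L}{\log a},\qquad N_2=\frac{(d+1)L}{\log(\zeta/L)},\qquad N=N_1+N_2 .$$
Then $N\to\infty$ and $N=o(L)$. Fix $\varepsilon\in(0,1/4)$. Constants may now depend on $\varepsilon$, and we apply the lemmas with $T=1$.

**Lower bound.** Suppose that, along a subsequence, there are policies with $M\le\mathbb E\tau<\infty$ and activation rate at most $(1-4\varepsilon)\mu N/p$.

For a process $Y$, write $\langle Y\rangle=\mathbb E\int_0^\tau Y(t)\,dt/\mathbb E\tau$. This is an average under a probability measure on pairs of a time and a history.

Each activated server completes with probability $p$, independently of the history at its activation. Counting failures of operational servers gives
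$$\mu\,\mathbb E\int_0^\tau X_d\,dt\le x+p\,\mathbb EA(\tau).$$
So $\langle X_d\rangle\le(1-4\varepsilon)N+o(1)$. Counting all failures gives $\langle\sum_jX_j\rangle\le CN$.

For $t<\tau$, define
$$\beta(t)=\mathbb E[A((t+1)\wedge\tau)-A(t)\mid\mathcal F_t],\qquad\pi(t)=\mathbb P(\tau\le t+1\mid\mathcal F_t).$$
By Fubini's theorem, $\langle\beta\rangle\le CN$ and $\langle\pi\rangle\le1/M$.

By Markov's inequality, the set where $X_d\le(1-2\varepsilon)N$ has measure at least $\varepsilon$. Applying Markov's inequality to the other three quantities, we find a time and a history at which
$$d\le X_d\le(1-2\varepsilon)N,\qquad y:=\sum_{j<d}X_j\le CN,\qquad\beta\le CN,\qquad\pi\le Ce^{-L}.$$
Restart the process from this history. We show that $\pi\ge e^{-(1-2\varepsilon+o(1))L}$, which is a contradiction. Passing to a further subsequence, we may assume that one of the following two cases always holds.

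*Case 1: $\log\zeta\ge(\log L)^2$.* Apply Lemma 3 with budget $L$, and with $h'=X_d-d+1$ in place of $h$. For large $L$ we have $C_2h'^2(y+1)\le L^3$. So $z_i=\log(L/\ell_i)$ satisfies $z_0=\log L$ and
$$z_{i+1}\le z_i+\min\Big\{\frac{z_i}d,\frac{\log\zeta}{d+1}\Big\}+3\log L .$$
The first term in the minimum gives $z_i\le(3d+1)a^i\log L$. This is $o(L)$ for $i\le(1-\varepsilon)N_1$.

At most $(1-2\varepsilon)N_2$ steps remain after these. By the second term in the minimum, each adds at most $(1+o(1))L/N_2$. Thus $z_{h'}\le(1-2\varepsilon+o(1))L$, as required.

*Case 2: $\log\zeta<(\log L)^2$.* Here $N\sim N_2$ and $\log(\zeta/N)\sim\log(\zeta/L)$. Let $t=(N/\zeta)^{1/(d+1)}$, which tends to $0$. Consider three events within time $t$ of the restart:

- all currently operational servers fail;
- no currently downloading server receives a chunk;
- no newly arriving candidate would complete, even if accepted.

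These events are independent, do not depend on the policy, and together force a loss. Hence
$$\pi\ge(\mu t/2)^{(1-2\varepsilon)N}\exp\big(-d\lambda ty-\zeta t(\lambda t)^d\big)=e^{-(1-2\varepsilon+o(1))L}.$$
This proves the lower bound.

**Upper bound.** We may replace $\zeta$ by $\min\{\zeta,\sqrt M\}$. This only restricts the policy, and it changes $N$ by $O(1)$.

*The policy.* Define
$$K_0=e^{\sqrt N},\qquad K_{i+1}=\frac{K_i}{(\log K_i)^6\,s(K_i)},$$
and let $I\ge0$ be the first index with $K_I\ge\zeta$.

While $K_i\le\zeta^{1/a}$, each step multiplies $\log K_i$ by $a-o(1)$. Between $\zeta^{1/a}$ and $\zeta$, the factor is at least $1+1/(d+1)-o(1)$, so that range takes $O(1)$ steps. Hence $I\le(1+o(1))N_1$. Also $K_i\le\zeta^a\le M^{3/4}$ for $1\le i\le I$.

Put
$$F=d+\lceil(1+\varepsilon)N_2\rceil,\qquad H=F+I,\qquad\rho_0=(1+3\varepsilon)\mu N/p .$$
Then $H\le(1+\varepsilon+o(1))N$, and $\rho_0\le\zeta$ for large $L$. The policy has three rules.

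1. Each downward jump of $X_d$ to a level $H-i$, with $0\le i<I$, opens a window of size $K_i$.
2. While a window is open, or while $X_d\le F$, set $u=1$.
3. Otherwise set $u=\rho_0/\zeta$.

We analyze this policy as if it ran forever, and switch it off at time $2M$ at the end.

*Recovery times.* The candidates with marks at most $\rho_0/\zeta$ are always accepted, and they form a Poisson stream of rate $\rho_0$. Choose a constant $t_*$ such that $\rho_0\int_0^{t_*}\varphi\ge(1+2\varepsilon)N$.

By a Chernoff bound, the part of this stream arriving in any interval of length $t_*$ supplies more than $H+1$ operational servers at its end, except with probability $e^{-cN}$. There are two consequences.

- The expected time in $[0,2M]$ with $X_d\le H+1$ is at most $t_*+2Me^{-cN}\le3Me^{-cN}$.
- From any stopping time, the expected wait until $X_d>H$ is at most $2t_*$.

After a window of size $K_i$ opens, with $i<I$, the wait is much shorter. Let $\Delta_i=(\log K_i)^3s(K_i)$, which is at most $1$ for large $L$. Lemma 1(i) gives $\Phi(\Delta_i)\ge c(\log K_i)^3$, whereas $H+1\le2(\log K_i)^2$. By (1), the wait exceeds $\Delta_i$ with probability at most $1/K_i$. Its mean is therefore at most $\Delta_i+2t_*/K_i\le2\Delta_i$.

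*Cost.* Let $\nu_i$ be the expected number of downward jumps to level $H-i$ in $[0,2M]$, and put $g=\mu(H+1)$. Then
$$\nu_0K_0\le3gMe^{\sqrt N-cN}=o(M).$$
Every stay at or below level $H-i$ begins either at time $0$ or with a downward jump to that level. Hence, for $i<I$,
$$\nu_{i+1}\le g\,(2t_*+2\Delta_i\nu_i).$$
For large $L$ we have $4g\Delta_i\le K_i/K_{i+1}$, so
$$\nu_{i+1}K_{i+1}\le\tfrac12\nu_iK_i+2gt_*M^{3/4}.$$
Summing gives $\sum_{i\le I}\nu_iK_i=o(M)$.

The windows thus cost $o(M)$ activations. The stays at or below $F$ cost at most $2t_*\zeta(1+\nu_I)$, which is $o(M)$ because $\zeta\le\min\{K_I,\sqrt M\}$. Therefore
$$\mathbb EA(2M)\le2M\rho_0+o(M).\tag{9}$$

*Probability of loss.* A loss can occur only during a stay at or below $F$, when every candidate is accepted. Let $t=C(L/\zeta)^{1/(d+1)}$, with $C$ so large that $\zeta\int_0^t\varphi\ge6L$. Note that $t\to0$. By (1), a stay lasts longer than $t$ with probability at most $2^Fe^{-3L}\le e^{-2L}$.

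Suppose that a stay begins with a downward jump to $F$. A loss within time $t$ then requires $F-d+1$ of those $F$ servers to fail. This has probability at most
$$2^F(\mu t)^{F-d+1}\le e^{-(1+\varepsilon-o(1))L}.$$
The expected number of such stays is $\nu_I=o(M)$. A stay that begins at time $0$ produces a loss with probability at most $x\mu t+e^{-2L}=o(1)$. Hence $\mathbb P(\tau\le2M)\to0$.

Now switch the policy off at time $2M$. Then $(2-o(1))M\le\mathbb E\tau<\infty$, and (9) gives
$$\frac{\mathbb EA(\tau)}{\mathbb E\tau}\le(1+o(1))\rho_0 .$$
Letting $\varepsilon\to0$ completes the proof. $\blacksquare$
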